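# Debiasing Neural Operators across Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased estimators correct a neural operator with a few noisy measurements of each solution, and leave a bias that is quadratic in the $L^2$ error. Many solutions contain shocks, however, and a shock misplaced by $\delta$ already has squared $L^2$ error of order $\delta$. In this paper, we ask whether debiasing is still possible, and we answer this for entropy solutions of unknown convex scalar balance laws. There are three main results. (1) The DOPE estimator of Hess et al. (2026) can have bias of order $\delta$, like the plug-in estimator, even with oracle weights. (2) Replacing its tangent weight by a chord between two shifted predictions reduces the bias to $\delta^2\log(1/\delta)$. This needs no shock detection and no assumption on the number or interaction of shocks. (3) The resulting threshold for root-$n$ estimation is minimax optimal, including the logarithm. The gain requires a functional that integrates over time. When the operator comes only with $L^1$ error bars of size $\eta$, we reduce the bias from $\eta$ to $\eta^{4/3}\log(1/\eta)$, and the exponent $4/3$ is optimal with one measurement per input.

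## 1 Introduction

Neural operators predict a solution field $S_0(A)$ from an input $A$, often in order to estimate a scalar summary $\theta=\mathbb E[g(S_0(A))]$. Hess et al. (2026) introduced DOPE, which adds weighted residuals at sparse measurement locations to the plug-in estimate. Its bias is of second order in the $L^2$ error of the operator.

In this paper, ***we ask whether a neural operator can be debiased when it puts a shock in slightly the wrong place.***

**Examples:** ① In traffic flow, the back of a queue is a shock, and the target is the time spent in congestion. ② In flood routing, the front of a kinematic wave is a shock, and the target is the accumulated excess over flood stage. ③ For the inviscid Burgers equation, the target is the time-integrated energy.

*Why existing debiasing is problematic:* Between the true and the predicted shock, the error is of order one. Linearizing $g$ is therefore inaccurate on this strip, however thin it is. The DOPE guarantee remains correct, but its remainder is as large as the plug-in bias.

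Near an isolated shock, the solution is close to one of *two* values. A chord of the integrand is exact at both, so it does not matter which one occurs. The difficulty is that entropy solutions may have infinitely many shocks, which form and merge, and a chord cannot be exact at three values. We show that the dynamics make such configurations short-lived, uniformly over all solutions and equations in our class.

**Contributions.**

① We develop the *chord estimator*. It gives root-$n$ inference with the oracle variance of DOPE when shocks are located to within $o(n^{-1/4}/\sqrt{\log n})$. DOPE needs $o(n^{-1/2})$.

② We prove the interaction estimate behind this result. The product of the left and right oscillations of an entropy solution at scale $h$ has space–time integral $O(h^2\log(1/h))$.

③ We prove matching lower bounds, show that the gain disappears at a worst-case fixed time, and extend the method to $L^1$ error bars.

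## 2 Related Work

• **Debiasing and its limits:** DOPE extends automatic debiased machine learning (DML; Chernozhukov et al., 2022) to operators. When only $L^2$ errors are known, first-order debiasing is minimax optimal for many targets (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). We adopt the structure-agnostic risk of those papers. Faster rates are available from smoothness in the covariates or in auxiliary regressions (Robins et al., 2008; Bonvini et al., 2024), from a likelihood (Bonhomme et al., 2024), or from a working space that captures the error (Chernozhukov and Shi, 2026). Remainders that multiply the errors of two fits appear in Newey and Robins (2018). ⇒ *Our two fits are shifts of a single prediction, and the PDE makes the product of their errors small.*

• **Sensitivity at shocks:** Translations of a step are not Lipschitz in $L^2$; see Liang and Liu (2026) for a recent discussion, and Lanthaler et al. (2023) for $L^1$ approximation of shocks by neural operators. Shift-differentiability (Bressan and Guerra, 1997; Ulbrich, 2002) and adjoint error correction (Pierce and Giles, 2004; Schütz et al., 2014) account for the displacement of a shock. There, a derivative at a shock is replaced by a divided difference, the Vol'pert ratio (see Alauzet and Pironneau, 2011). Our weight comes from this idea. ⇒ *Those expansions are taken around a given solution of a known equation. We need a remainder bound that is uniform over unknown equations and shock patterns.*

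• **Regularity of entropy solutions:** Outside countably many times, the derivative of an entropy solution has no Cantor part (Ambrosio and De Lellis, 2004; see Ancona et al., 2024, for balance laws). Our interaction estimate is a quantitative statement in the same spirit, and we have not found it in the literature. Its proof uses generalized characteristics (Dafermos, 1977) and counts approaching pairs of waves, following Glimm (1965) and Bianchini and Modena (2014).

## 3 Problem Formulation

• **PDE setup:** Fix $\Lambda\ge2$. Let $\mathcal E$ be the set of entropy solutions $u:[-1,1]\times\mathbb R\to[-1,1]$ of equations

$$\partial_tu+\partial_x[f(t,x,u)]=s(t,x,u)$$

with smooth $f$ and $s$. For $|u|\le1$, we require $f_{uu}\ge1/\Lambda$, and that $f_u,f_x,f_{uu},f_{xu},f_{xx},s,s_u,s_x$ are at most $\Lambda$ in absolute value.

An entropy solution here is a weak solution, continuous in $t$ with values in $L^1_{\rm loc}$, whose one-sided limits exist and satisfy $u(t,x-)\ge u(t,x+)$ for $t>-1$. We take $u$ left-continuous in $x$.

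The solution operator $S_0:\mathcal A\to\mathcal E$ is an arbitrary measurable map on a nontrivial Banach space. The flux, source and initial data may all depend on the input in unknown ways. We write $u=S_0(A)$.

• **Partial and irregular measurements:** The observation window is $\Omega=[0,1]^2$. As in Hess et al. (2026), we observe $n$ i.i.d. copies of $(A,K,\{(X_k,Y_k)\}_{k\le K})$ with $K\ge1$, where

$$Y_k=u(X_k)+\varepsilon_k,\qquad \mathbb E[\varepsilon_k\mid A,X_k]=0,\qquad \mathbb E[\varepsilon_k^2\mid A,X_k]\le B$$

for a constant $B\ge1$. Given $(A,K)$, the pairs are i.i.d. with a law that depends only on $A$. The location $X_k\in\Omega$ has density $1/\xi_0(A)\in[1/B,B]$.

• **Neural operators:** We are given a prediction $\hat u=\hat S(A):[0,1]\times[-1,2]\to[-1,1]$ and a design weight $\hat\xi(A)$ with $|\hat\xi|\le B$. Both are fitted on independent data and treated as fixed. The design error is

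$$\rho^2=\mathbb E\int_0^1\big\|(\hat\xi/\xi_0-1)(t,\cdot)\big\|_\infty^2\,dt .$$

**Assumption 3.1 (Phase and amplitude error).** *Let $0<\delta\le1/4$ and $0\le\epsilon\le1$. There is $e=e(A,t)\ge0$ with $\mathbb E\int_0^1e^2\,dt\le\epsilon^2$ such that, for $t\in(0,1]$ and $x\in[-1,2]$,*

$$\inf_{|y-x|\le\delta}u(t,y)-e\ \le\ \hat u(t,x)\ \le\ \sup_{|y-x|\le\delta}u(t,y)+e .$$

This allows every shock to be displaced or smeared by $\delta$. The assumption stays true when $\delta$ is increased, so an upper bound on the phase error suffices. Section 4.4 replaces it by an $L^1$ condition, which also allows Gibbs oscillations.

• **Objective:** We estimate $\theta=\mathbb E[g(u)]$, where $g$ is defined on the set $\mathcal V$ of measurable fields $\Omega\to[-1,1]$.

**Assumption 3.2 (Functional).** *There are fields $w_g(v)$ such that $|g|\le B$, $|w_g|\le B$ and, for $v,v'\in\mathcal V$,*

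$$g(v')-g(v)=\int_0^1\langle w_g(v+r(v'-v)),v'-v\rangle\,dr,$$
$$|w_g(v)-w_g(v')|\le B\big(|v-v'|+\|v-v'\|_1\big)\quad\text{pointwise on }\Omega .$$

This holds for smooth functions of $\int_\Omega\phi(v)$ with $\phi\in C^2$. It covers all four functionals of Hess et al. (2026): area under the curve, smooth time above threshold, soft maximum and smooth excess.

Constants in $\lesssim$ depend only on $\Lambda$ and $B$. In minimax statements, they may also depend on $\phi$ and $K$.

## 4 The chord estimator: Debiased estimation across shocks

We first show ① why DOPE is biased at a shock (§4.1). We then ② define the chord estimator (§4.2), ③ establish its rate and optimality (§4.3), and ④ extend it to $L^1$ error bars and automatic DML (§4.4–4.5).

### 4.1 Why tangent weights are problematic

Consider the Burgers shock that equals $u_L=3/4$ for $x\le(1+t)/4$ and $u_R=-1/4$ otherwise. With a known design, the one-step estimator with weight $\xi_0w$ has bias

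$$b_w(\hat u)=g(\hat u)+\langle w,u-\hat u\rangle-g(u).$$

**Proposition 4.1 (No orthogonal weight at a shock).** *Let $g(v)=\int_\Omega\phi(v)$ with $\phi\in C^2$ and $\phi''>0$. No fixed bounded $w$ gives $b_w(\hat u)=o(\delta)$ both along $\hat u=u+\delta h$, for all smooth $h$, and along $\hat u(t,x)=u(t,x-\delta)$.*

*Proof.* See Supplement A.1.

For the energy $g(v)=\int_\Omega v^2$, the two versions of DOPE below have bias $\mp\|\hat u-u\|_2^2$. The exact biases are:

| Prediction | Plug-in | DOPE, $w_g(\hat u)$ | DOPE, oracle $w_g(u)$ | Chord (§4.2) |
|---|---|---|---|---|
| $u(t,x-\delta)$ | $\delta/2$ | $-\delta$ | $\delta$ | $0$ |
| mean of $u$ over $[x-\delta,x+\delta]$ | $-\delta/3$ | $-\delta/6$ | $\delta/6$ | $0$ |

### 4.2 Debiased estimation via chords

By Proposition 4.1, the weight has to change with the size of the error.

**Definition 4.2 (Chord estimator).** Given two fields $p,q\in\mathcal V$ computed from the prediction, set

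$$\bar w=\int_0^1w_g\big(p+r(q-p)\big)\,dr,\qquad
\tilde\psi=g(p)+\frac1K\sum_{k=1}^K(\hat\xi\bar w)(X_k)\,\big(Y_k-p(X_k)\big).$$

The **chord estimator** is $\hat\theta=n^{-1}\sum_i\tilde\psi_i$. Under Assumption 3.1, we use

$$p(t,x)=\hat u(t,x-\delta),\qquad q(t,x)=\hat u(t,x+\delta).\tag{1}$$

For $g=\int\phi$, the weight $\bar w$ is the divided difference $(\phi(q)-\phi(p))/(q-p)$. The choice $p=q=\hat u$ recovers DOPE.

**Lemma 4.3 (Product remainder).** *Let $\ell^2=\mathbb E\int_0^1\big(\int_0^1(|u-p|+|u-q|)\,dx\big)^2dt$. Then $\mathbb V[\hat\theta]\lesssim1/n$ and*

$$|\mathbb E\hat\theta-\theta|\lesssim\mathbb E\int_\Omega|u-p|\,|u-q|+\ell^2+\rho\ell .$$

*Proof.* See Supplement A.1.

At each point, it is therefore enough that *one* of $p$ and $q$ is accurate.

### 4.3 Theoretical properties

Define the one-sided oscillations

$$\omega_h^\pm(t,x)=\sup_{0\le r\le h}|u(t,x\pm r)-u(t,x)| .$$

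At a shock, the integrals of $(\omega_h^-)^2$ and $(\omega_h^+)^2$ are both of order $h$. The integral of the product is much smaller.

**Theorem 4.4 (Interaction estimate).** *For all $u\in\mathcal E$ and $0<h\le1/2$,*

$$\sup_{0<t\le1}\int_0^1\omega_h^\pm\,dx\lesssim h,\qquad\int_\Omega\omega_h^-\,\omega_h^+\lesssim h^2\log(1/h).$$

*Proof.* See Supplement A.2.

**Theorem 4.5 (Second-order remainder across shocks).** *Under Assumption 3.1, the chord estimator with (1) satisfies*

$$|\mathbb E\hat\theta-\theta|\lesssim\delta^2\log(1/\delta)+\epsilon^2+\rho(\delta+\epsilon).$$

*Suppose that the data law is fixed, $\rho\to0$, and this bound is $o(n^{-1/2})$. Then $\sqrt n(\hat\theta-\theta)\to\mathcal N(0,\mathbb V[\psi])$ in distribution, where*

$$\psi=g(u)-\theta+\frac1K\sum_k\big(\xi_0w_g(u)\big)(X_k)\,\varepsilon_k$$

*is the oracle DOPE score. The sample variance of the $\tilde\psi_i$ is consistent for $\mathbb V[\psi]$.*

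*Proof.* See Supplement A.3.

For a misplaced shock and a known design, the bound is of *fourth* order in the $L^2$ error, up to the logarithm.

We next show that no estimator does better. For minimax statements, the design is uniform, $K$ is fixed, and $g=\int\phi$ for some $\phi\in C^2[-1,1]$ that is not affine. Let

$$\mathfrak M_n=\sup_{\hat S}\ \inf_T\ \sup_{\mathbb P}\ \mathbb E|T-\theta| ,$$

where $T$ is any estimator with access to $\hat S$, and $\mathbb P$ ranges over the laws for which Assumption 3.1 holds.

**Theorem 4.6 (Minimax optimality).** *Let $\mathcal R=\delta^2\log(1/\delta)+\epsilon^2$. If $K=1$, then $\mathfrak M_n\asymp n^{-1/2}+\mathcal R$. For every fixed $K$,*

$$n^{-1/2}+\min\{\mathcal R,n^{-4/9}\}\ \lesssim\ \mathfrak M_n\ \lesssim\ n^{-1/2}+\mathcal R .$$

*In particular, root-$n$ estimation is possible **if and only if** $\delta=O(n^{-1/4}/\sqrt{\log n})$ and $\epsilon=O(n^{-1/4})$.*

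*Proof.* See Supplement A.4.

The lower bound uses only the forced Burgers equation. The logarithm comes from a compression wave that is about to become a shock: each halving of the remaining time contributes $\delta^2$.

Integration over time is essential. In the *snapshot problem at time $t$*, the functional, the measurements and Assumption 3.1 all refer to $\{t\}\times[0,1]$ in place of $\Omega$.

**Theorem 4.7 (Snapshots).**

*(i) Let $t=1$ and $\epsilon=0$. For $K=1$, the minimax risk is of order $n^{-1/2}+\delta$, which the plug-in estimator attains. For every fixed $K$, root-$n$ estimation is possible if and only if $\delta=O(n^{-1/2})$.*

*(ii) Fix a data law and let $\hat\xi=\xi_0$. For almost every $t$, there is $C_t<\infty$, independent of $(\hat S,\delta,\epsilon)$, such that the chord estimator has snapshot bias at most $C_t(\delta^2\log^3(1/\delta)+\epsilon^2)$.*

*Proof.* See Supplement A.5.

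### 4.4 Debiasing with $L^1$ error bars

We now replace Assumption 3.1 by a known error bar $\gamma=\gamma(A,t)$, possibly constant, with

$$\int_{-1}^2|\hat u-u|(t,x)\,dx\le\gamma(A,t),\qquad\mathbb E\int_0^1\gamma^2\,dt\le\eta^2,\qquad0<\eta\le1/8 .\tag{2}$$

By §4.1, DOPE can have bias of order $\eta$.

Let $m_r^-$ and $m_r^+$ be the means of $\hat u(t,\cdot)$ over $[x-r,x]$ and $[x,x+r]$. With $h=\eta^{2/3}$, we use

$$p=\min\Big\{m_h^-,\ \inf_{0<r\le h}\big(m_r^-+\gamma/r\big)\Big\},\qquad q=\max\Big\{m_h^+,\ \sup_{0<r\le h}\big(m_r^+-\gamma/r\big)\Big\}.\tag{3}$$

The clipping shortens the chord where the error bar rules out a large displacement.

**Theorem 4.8 (The exponent $4/3$).** *Under (2), the chord estimator with (3) satisfies*

$$|\mathbb E\hat\theta-\theta|\lesssim\eta^{4/3}\log(1/\eta)+\rho\,\eta^{2/3}.$$

*Asymptotic normality holds as in Theorem 4.5. Conversely, for $K=1$, the minimax risk under (2), maximized over $(\hat S,\gamma)$, is $\gtrsim n^{-1/2}+\eta^{4/3}$.*

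*Proof.* See Supplement A.6.

### 4.5 Automatic DML with chords

Completing the square shows that $\bar\beta=\xi_0\bar w$ minimizes

$$\mathbb E\Big[\beta(A)(X)^2-2\int_0^1\big\langle w_g(p+r(q-p)),\beta(A)\big\rangle\,dr\Big].$$

The Riesz regression of Hess et al. (2026) thus carries over, with its directional derivative averaged along the segment from $p$ to $q$. If $\hat\xi\bar w$ is replaced by such a fit $\hat\beta$, the term $\rho\ell$ in Lemma 4.3 becomes $\|\hat\beta-\bar\beta\|_{L^2(\mathbb P)}\|p-u\|_{L^2(\mathbb P)}$, by Cauchy–Schwarz.

## 5 Discussion

• **Limitations:** We treat scalar convex equations in one space dimension and report no numerical experiments. The lower bounds allow $S_0$ to be irregular in its input, so regularity in $A$ could permit faster rates. For $K\ge2$, Theorem 4.6 determines the rate only when $\mathcal R\lesssim n^{-4/9}$. Theorem 4.8 leaves a logarithmic gap. Its lower bound uses a time-varying error bar, and we do not determine the best exponent for constant ones.

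• **Conclusion:** A misplaced shock defeats debiasing by tangents. Debiasing by chords succeeds for time-integrated functionals, with the same asymptotic variance and one unavoidable logarithm in the bias.

## A Proofs

### A.1 Tangent and chord weights

**Proof of Proposition 4.1.** We have $b_w(u+\delta h)=\delta\langle\phi'(u)-w,h\rangle+O(\delta^2)$. If this is $o(\delta)$ for all smooth $h$, then $w=\phi'(u)$ almost everywhere. The shifted prediction differs from $u$ on a strip of area $\delta$, where $\hat u=u_L$ and $u=u_R$. Its bias is then

$$\delta\,[\phi(u_L)-\phi(u_R)-\phi'(u_R)(u_L-u_R)],$$

and the bracket is positive. ∎

**Proof of Lemma 4.3.** The variance bound holds because $g,\hat\xi,\bar w,p,u$ and the noise variance are bounded. Next,

$$\mathbb E[\tilde\psi\mid A]-g(u)=\big[g(p)+\langle\bar w,u-p\rangle-g(u)\big]+\big\langle(\hat\xi/\xi_0-1)\bar w,\,u-p\big\rangle .$$

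By Cauchy–Schwarz in $(A,t)$, the last term has mean at most $B\rho\ell$ in absolute value. By Assumption 3.2, the bracket equals

$$\int_0^1\big\langle w_g(p+r(q-p))-w_g(p+r(u-p)),\,u-p\big\rangle\,dr .$$

Its absolute value is at most $\frac B2\big(\int_\Omega|u-p||u-q|+\|u-p\|_1\|u-q\|_1\big)$. The last product has mean at most $\ell^2$, by Jensen's inequality. ∎

### A.2 Interaction estimate

A generalized characteristic is a Lipschitz curve $\Gamma$ whose speed lies between $f_u(t,\Gamma,u(t,\Gamma+))$ and $f_u(t,\Gamma,u(t,\Gamma-))$ for almost every $t$. We use three facts from Dafermos (1977), which hold for bounded entropy solutions with smooth $f,s$ and $f_{uu}>0$.

- **(D1)** For almost every $t$, the speed is the classical or the Rankine–Hugoniot speed:
$$\dot\Gamma=\int_0^1f_u\big(t,\Gamma,\,r\,u(t,\Gamma-)+(1-r)\,u(t,\Gamma+)\big)\,dr .$$
- **(D2)** Exactly one forward characteristic starts at each point with $t>-1$.
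- **(D3)** The backward characteristics from $(t,x)$ lie between a minimal one, $y_-$, and a maximal one, $y_+$. These two solve $\dot y=f_u(\cdot,y,v)$, $\dot v=(s-f_x)(\cdot,y,v)$ with $y_\pm(t)=x$ and $v_\pm(t)=u(t,x\pm)$. For $-1<t'<t$, the function $u(t',\cdot)$ is continuous at $y_\pm(t')$, with value $v_\pm(t')$.

**Proof of Theorem 4.4.**

**Step 1: One-sided Lipschitz bound.** This step is Oleinik's classical estimate. Let $t\in[0,1]$ and $x<x'$. Take extremal backward characteristics $(y,v)$ from $(t,x)$ and $(y',v')$ from $(t,x')$. By (D2), $d=y'-y$ is positive on $(-1,t]$. With $\nu=v'-v$, the mean value theorem gives

$$\dot d=a_1\nu+a_2d,\qquad\dot\nu=a_3\nu+a_4d,\qquad a_1\ge1/\Lambda,\quad|a_i|\le2\Lambda.\tag{4}$$

The ratio $\lambda=\nu/d$ satisfies $\dot\lambda=-a_1\lambda^2+(a_3-a_2)\lambda+a_4$. Choose $L=L(\Lambda)\ge2\Lambda$ so that $\dot\lambda\le-\lambda^2/(2\Lambda)$ whenever $\lambda\ge L$. If $\lambda(t)>L$, then $\lambda$ blows up backward within time $2\Lambda/\lambda(t)<1$, which contradicts $d>0$. Hence, for every choice of the two signs,

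$$u(t,x'\pm)-u(t,x\pm)\le L(x'-x).\tag{5}$$

**Step 2: Wave labels.** By (5), $Z(y)=(L+1)y-u(0,y)$ is strictly increasing. Let $Z^{-1}$ be its continuous generalized inverse. Let $\Gamma(\cdot,z)$ be the forward characteristic from $(0,Z^{-1}(z))$. By (D2), $\Gamma(t,z)$ is nondecreasing in $z$.

For $t\in(0,1]$, put $\zeta_\pm(t,x)=Z(y_\pm(0))$, with $y_\pm$ as in (D3). The function $Z$ is continuous at $y_\pm(0)$, and $y_\pm=\Gamma(\cdot,\zeta_\pm)$ on $[0,t]$ by (D2). Since $y_\pm$ are extremal,

$$\Gamma(t,z)<x\iff z<\zeta_-(t,x),\qquad\Gamma(t,z)>x\iff z>\zeta_+(t,x).\tag{6}$$

For the two curves in Step 1, the difference of labels is $(L+1)d(0)-\nu(0)$. It is comparable to $d(0)+|\nu(0)|$, because $\nu(0)\le Ld(0)$. By (4) and Gronwall's inequality in both time directions, it is also comparable to $d(t)+|\nu(t)|$. Thus, for $x<x'$ and signs $\varsigma,\varsigma'$,

$$\zeta_{\varsigma'}(t,x')-\zeta_\varsigma(t,x)\asymp(x'-x)+|u(t,x'\varsigma')-u(t,x\varsigma)|.\tag{7}$$

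By (6) and (7),

$$\omega_h^-(t,x)\lesssim\big|\{z:x-h\le\Gamma(t,z)<x\}\big|,\qquad\omega_h^+(t,x)\lesssim\big|\{z:x\le\Gamma(t,z)<x+h\}\big|.\tag{8}$$

We have $|\dot\Gamma|\le\Lambda$ and $|z-(L+1)Z^{-1}(z)|\le1$. All labels that occur in (8) for $(t,x)\in\Omega$ therefore lie in one interval $I$ of length $\lesssim1$. Integrating (8) over $x$ proves the first claim.

**Step 3: Nearby waves approach each other.** Fix $z<z'$ and let $G(t)=\Gamma(t,z')-\Gamma(t,z)$. Consider a time at which $G>0$ and (D1) holds for both curves. Write $u_\pm$ and $u'_\pm$ for the one-sided limits on the two curves, and set

$$D_r=r(u_-'-u_-)+(1-r)(u_+'-u_+).$$

By (5), $D_r\le LG$. Hence $aD_r\le D_r/\Lambda+\Lambda LG$ for every $a\in[1/\Lambda,\Lambda]$. By (D1), the bounds on $f_{uu}$ and $f_{xu}$, and $u'_--u_+\le LG$,

$$\dot G\le\frac1\Lambda\int_0^1D_r\,dr+CG\le\frac{u'_+-u_-}{2\Lambda}+C'G .$$

By (6), $z$ is at least the lower label of the first curve's position, and $z'$ is at most the upper label of the second. Then (7) and (5) give

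$$z'-z\lesssim G+|u_+'-u_-|\le(1+2L)G-(u'_+-u_-).$$

Combining the last two displays yields constants $c_1,C_1>0$ with

$$\dot G\le-c_1(z'-z)+C_1G\qquad\text{a.e. on }\{G>0\}.\tag{9}$$

**Step 4: Time spent close together.** Let $T(z,z')$ be the measure of $\{t\in[0,1]:0<G(t)<2h\}$. If $z'-z\ge4C_1h/c_1$, then (9) gives $\dot G\le-c_1(z'-z)/2$ almost everywhere on this set. The Lipschitz function $\min\{G,2h\}$ has derivative zero almost everywhere off this set, and it decreases by at most $2h$. Hence $T\le4h/(c_1(z'-z))$. Since always $T\le1$, we obtain for all $z<z'$

$$T(z,z')\lesssim\min\{1,\,h/(z'-z)\}.$$

**Step 5: Summing over pairs.** Fix $t$ and $z<z'$. The set of $x$ with

$$x-h\le\Gamma(t,z)<x\le\Gamma(t,z')<x+h$$

has measure at most $h$, and it is empty unless $0<G(t)<2h$. By (8) and Fubini's theorem,

$$\int_\Omega\omega_h^-\omega_h^+\lesssim h\iint_{I\times I}\min\Big\{1,\frac h{|z'-z|}\Big\}\,dz\,dz'\lesssim h^2\log(1/h).\qquad∎$$

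### A.3 Second-order remainder

**Proof of Theorem 4.5.**

**Step 1: Bias.** Assumption 3.1 at $x\mp\delta$ gives

$$|u-p|\le\omega_{2\delta}^-+e,\qquad|u-q|\le\omega_{2\delta}^++e .$$

The term $e$ does not depend on $x$. Theorem 4.4 therefore yields $\ell\lesssim\delta+\epsilon$ and

$$\mathbb E\int_\Omega|u-p||u-q|\lesssim\delta^2\log(1/\delta)+\delta\epsilon+\epsilon^2 .$$

The bound follows from Lemma 4.3.

**Step 2: Normality.** The difference $\tilde\psi-\theta-\psi$ equals

$$g(p)-g(u)+\frac1K\sum_k\Big[\big(\hat\xi\bar w-\xi_0w_g(u)\big)(X_k)\,\varepsilon_k+\big(\hat\xi\bar w\,(u-p)\big)(X_k)\Big].$$

By Assumption 3.2 and boundedness, its second moment is

$$\lesssim\rho^2+\mathbb E\|u-p\|_2^2+\mathbb E\|u-q\|_2^2\lesssim\rho^2+\ell\to0 .$$

Its mean is $o(n^{-1/2})$. Chebyshev's inequality gives $\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_i\psi_i+o_p(1)$, and the central limit theorem applies. Markov's inequality gives $n^{-1}\sum_i(\tilde\psi_i-\theta-\psi_i)^2=o_p(1)$, so the sample variance is consistent. ∎

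### A.4 Minimax lower bounds

Replacing $\phi$ by $-\phi$ if necessary, choose $v_0\in(-1,1)$ and $0<\alpha<(1-|v_0|)/2$ such that $\phi''>0$ on $J=[v_0-\alpha,v_0+\alpha]$. We use outcomes $Y\in\{-1,1\}$ with conditional mean $u(X)$. The following reduction is the method of fuzzy hypotheses (Tsybakov, 2009). It applies to each of our accuracy conditions, and to snapshots.

**Lemma A.1.** *Let $u^0$ and $u^\sigma$, $\sigma\in\{-1,1\}^M$, be $J$-valued members of $\mathcal E$. Suppose that $u^\sigma=u^0+\sum_k\sigma_kb_k$ on the observation window, where the $b_k$ have disjoint supports and $\int b_k^2=Q/M$. Suppose also that the prediction $u^0$ meets the accuracy condition for every $u^\sigma$. There is $c_2>0$ such that the minimax risk is $\gtrsim Q$ whenever $K=1$ or $nQ^2/M\le c_2$.*

*Proof.* Let $A$ be uniform on a segment, and let $\hat S\equiv u^0$. Under the null, $S_0\equiv u^0$. Under the alternative, split the segment into $N$ equal cells, and set $S_0=u^\sigma$ with an independent uniform $\sigma$ on each cell. Then $\theta$ has mean $g(u^0)+\Delta$ and variance $O(1/N)$. Strong convexity on $J$ gives $\Delta\gtrsim Q$.

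With probability at least $1-n^2/N$, the inputs fall in distinct cells and so have independent signs. Let $\mathcal L$ be the likelihood ratio of the resulting mixture against the null, for one input. With an independent copy $\sigma'$ of $\sigma$,

$$\mathbb E_0\mathcal L^2=\mathbb E_{\sigma,\sigma'}\Big(1+\sum_k\sigma_k\sigma_k'\int\frac{b_k^2}{1-(u^0)^2}\Big)^K .$$

For $K=1$, this equals $1$. In general, the base is nonnegative, being an inner product of likelihood ratios. Hence $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$ bound the expression by $\exp(CK^2Q^2/M)$. For small $c_2$, the $n$-sample $\chi^2$ divergence is at most $1$, so the total variation distance is at most $1/2$.

The null risk and the average alternative risk of any estimator thus sum to at least $\Delta(1/2-n^2/N)-O(N^{-1/2})$. Let $N\to\infty$. ∎

**Proof of Theorem 4.6.** The upper bound follows from Theorem 4.5 with $\hat\xi=1$ and the variance bound in Lemma 4.3.

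**Step 1: The parametric term.** Take two inputs with constant solutions that have different values of $g$, and let $\hat S=S_0$. Give the first input probability $1/2$ or $1/2+c/\sqrt n$. Le Cam's two-point bound gives $\mathfrak M_n\gtrsim n^{-1/2}$.

**Step 2: A focusing wave.** For $\tau_0\in(0,1]$, put

$$\tau=\tau_0+1-t,\qquad y=x-\tfrac12-v_0(t-\tfrac12),\qquad u^0=v_0-\max\{-\alpha,\min\{y/\tau,\alpha\}\}.$$

This is a Lipschitz solution of $\partial_tu+\partial_x(u^2/2)=0$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Let $\chi_1,\dots,\chi_M$ be its copies, rescaled to the $M$ equal subintervals of $[-\alpha/2,\alpha/2]$. Set

$$b_k=\frac h\tau\,\chi_k(y/\tau),\qquad u^\sigma=u^0+\sum_k\sigma_kb_k .$$

Direct differentiation gives $\partial_tb_k+\partial_x(u^0b_k)=0$. Hence $u^\sigma$ is a Lipschitz solution of the Burgers equation with the smooth source $s=\sum_kb_k\partial_xb_k$, and

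$$|s|+|s_x|\lesssim h^2M^2/\tau^4 .$$

Suppose that $hM\le c_0\tau_0^2$ for a small constant $c_0\le\alpha/2$. Then $u^\sigma$ belongs to $\mathcal E$ and is $J$-valued. For $t\in[0,1]$, the bumps are supported in $0<x<1$. Therefore

$$Q=\alpha\|\chi\|_2^2\,h^2\int_0^1\frac{dt}\tau=\alpha\|\chi\|_2^2\,h^2\log(1+1/\tau_0).$$

**Step 3: Accuracy.** Off the bumps, $u^\sigma=u^0$. If $x$ lies in a bump, then $x\pm h$ lie on the linear part of $u^0$, because $h/\tau\le\alpha/2$. Since $|u^\sigma-u^0|\le h/\tau$,

$$u^\sigma(t,x+h)\le u^0(t,x)\le u^\sigma(t,x-h).$$

So Assumption 3.1 holds with $e=0$ if $h\le\delta$. It also holds with $e=h$ if $\tau_0=1$ and $h\le\epsilon$.

**Step 4: Parameters.** For a small constant $c$, we make two choices. Both satisfy $hM\le2c\tau_0^2$.

- With $h=c\delta$, $M=\lceil\delta^{-3/4}\rceil$ and $\tau_0=\delta^{1/8}$, we get $Q\asymp c^2\delta^2\log(1/\delta)$ and $nQ^2/M\lesssim c^4n\delta^{9/2}$.
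- If $\epsilon>0$, then with $h=c\epsilon$, $M=\lceil1/\epsilon\rceil$ and $\tau_0=1$, we get $Q\asymp c^2\epsilon^2$ and $nQ^2/M\lesssim c^4n\epsilon^5$.

For $K=1$, Lemma A.1 gives $\mathfrak M_n\gtrsim\mathcal R$. For $K\ge2$, first replace $\delta$ and $\epsilon$ by their minima with $n^{-2/9}$. This only shrinks the model, and it ensures $nQ^2/M\le c_2$. ∎

### A.5 Snapshots

**Proof of Theorem 4.7.** (i) We have $|\hat u-u|\le\omega_\delta^-+\omega_\delta^+$. By Theorem 4.4, the plug-in estimator has risk $\lesssim n^{-1/2}+\delta$. The lower bound $n^{-1/2}$ follows as in A.4.

For the remaining lower bound, take the profiles $v=u^\sigma(1,\cdot)$ from A.4, now with $\tau_0=hM/c_0$. For small $c_0$, they are nonincreasing, since $|\partial_xb_k|\le Cc_0/\tau_0$. The map $x\mapsto x-(1-t)v(x)$ is then increasing and bi-Lipschitz for $-1\le t\le1$. Thus

$$u\big(t,\,x-(1-t)v(x)\big)=v(x)$$

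extends each profile to a Lipschitz solution of the unforced Burgers equation. Step 3 of A.4 still applies at $t=1$, and now $Q\asymp h^2/\tau_0\asymp h/M$.

Let $h=c\delta$ with $c$ small. For $K=1$, take $M=1$, and Lemma A.1 gives risk $\gtrsim\delta$.

For general $K$ and $\delta\le n^{-1/5}$, take $M=\lceil(n\delta^2)^{1/3}\rceil$. Then $\tau_0\le2c/c_0\le1$ and $nQ^2/M\lesssim c^2$. The risk is therefore $\gtrsim\min\{\delta,(\delta/n)^{1/3}\}$. This exceeds $n^{-1/2}$ by an unbounded factor when $\delta\sqrt n\to\infty$. Monotonicity of the model covers larger $\delta$.

(ii) Let $H_h(t)=\mathbb E\int_0^1\omega_h^-\omega_h^+\,dx$. By Theorem 4.4,

$$\int_0^1\sum_{j\ge1}4^jj^{-3}H_{2^{-j}}(t)\,dt\lesssim\sum_{j\ge1}j^{-2}<\infty .$$

The integrand is thus finite for almost every $t$. Since $H_h$ is nondecreasing in $h$, at such times $H_h(t)\le C_th^2\log^3(1/h)$ for all $h\le1/2$. Step 1 of A.3, applied on the slice, gives the claim. ∎

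### A.6 $L^1$ error bars

**Proof of Theorem 4.8.**

**Step 1: Pointwise bounds.** Fix $(A,t)$. Let $e^-$ and $e^+$ be the means of $|\hat u-u|$ over $[x-h,x]$ and $[x,x+h]$. Then $e^\pm\le\gamma/h$ and $\int_0^1e^\pm dx\le\gamma$. The mean $m_r^\pm$ is within $\gamma/r$ of the corresponding mean of $u$, and $m_h^\pm$ is within $e^\pm$. Hence (3) gives $p,q\in[-1,1]$ and

$$|u-p|\le\omega_h^-+e^-,\qquad|u-q|\le\omega_h^++e^+.\tag{10}$$

In particular, $\ell\lesssim h+\eta\lesssim h$.

For $0<r\le h$, (3) also gives $u-q\le\omega_r^++2\gamma/r$, while (5) gives $q-u\le Lh+\gamma/h$. Therefore

$$|u-q|\le\omega_r^++2\gamma/r+Lh.\tag{11}$$

Let $N^\pm=\{x\in[0,1]:\omega_h^\pm<e^\pm\}$. By (10),

$$|u-p||u-q|\le4\omega_h^-\omega_h^++2e^-|u-q|\mathbf 1_{N^-}+2e^+|u-p|\mathbf 1_{N^+}.\tag{12}$$

**Step 2: The cross terms.** If $\gamma=0$, then $N^\pm$ are empty, so assume $\gamma>0$. Let $W$ be an interval of length $h$ that meets $N^-$, and let $x^*=\sup(W\cap N^-)$.

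For $x<x'$ in $W\cap N^-$, we have $[x,x']\subset[x'-h,x']$. Hence

$$\omega_{x'-x}^+(t,x)\le2\omega_h^-(t,x')\le2\gamma/h .$$

Apply (11) with $r=x'-x$, and let $x'$ approach or equal $x^*$. For $x<x^*$ in $W\cap N^-$, this gives

$$|u-q|(t,x)\le\min\Big\{2,\frac{4\gamma}{x^*-x}\Big\}+Lh .$$

It follows that $\int_{W\cap N^-}|u-q|\,dx\lesssim\gamma(1+\log_+(h/\gamma))+h^2$. By Fubini's theorem,

$$\int_{N^-}e^-|u-q|\,dx=\frac1h\int_{-1}^2|\hat u-u|(t,y)\int_{[y,y+h]\cap N^-}|u-q|\,dx\,dy\lesssim\frac{\gamma^2}h\Big(1+\log_+\frac h\gamma\Big)+\gamma h .$$

The term on $N^+$ is bounded in the same way, with left and right exchanged.

**Step 3: Upper bound.** We have $\gamma^2\log_+(h/\gamma)\le\gamma^2\log(1/\eta)+\eta^2$. By (12), (2) and Theorem 4.4,

$$\mathbb E\int_\Omega|u-p||u-q|\lesssim h^2\log(1/h)+\frac{\eta^2}h\log(1/\eta)+\eta h\lesssim\eta^{4/3}\log(1/\eta).$$

Lemma 4.3 gives the bias bound. Step 2 of A.3 gives asymptotic normality.

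**Step 4: Lower bound.** Take $u^0$ from A.4 with $\tau_0=\eta^{2/3}$. Fix a nonzero $\varphi\in C_c^\infty(v_0-\alpha/2,v_0+\alpha/2)$. For a small constant $c$, set

$$\kappa(t)=c\,\chi\big((1-t)/\tau_0\big),\qquad\Phi^\pm(t,v)=v\pm\kappa(t)\varphi(v),\qquad u^\pm=\Phi^\pm(t,u^0).$$

Each $\Phi=\Phi^\pm$ is a diffeomorphism in $v$ that preserves $J$. Define a smooth flux $f(t,u)$ by $f(t,0)=0$ and

$$f_u\big(t,\Phi(t,v)\big)=v+\tau\,\Phi_t/\Phi_v .$$

On the linear part of $u^0$, we have $\partial_xu^0=-1/\tau$, and so

$$\partial_tu^\pm+f_u(t,u^\pm)\,\partial_xu^\pm=\Phi_t\,(1+\tau\,\partial_xu^0)=0 .$$

Elsewhere, $u^\pm$ is locally constant. Since $\tau\le2\tau_0$ on the support of $\kappa$, we have $|\kappa|+\tau|\dot\kappa|\lesssim c$. Thus $f_{uu}=1+O(c)$ and $|f_u|\le1+O(c)$, so $u^\pm\in\mathcal E$.

For small $c$, the error bar $\gamma=\tau_0\mathbf 1\{t\ge1-\tau_0\}$ is valid, and $\int_0^1\gamma^2dt=\eta^2$. Lemma A.1 applies with $M=1$ and

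$$Q=\|\varphi\|_2^2\int_0^1\kappa^2\tau\,dt\asymp\tau_0^2=\eta^{4/3}.$$

The term $n^{-1/2}$ follows from Step 1 of A.4. ∎
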